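# Learning a Sufficient Enhancement from Target Data: A Harmonic-Mean Limit on Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer learning through Enhanced Sufficient Representation (TESR; Ge, Zhou and Huang, 2025) completes a source representation with an independent component learned from $n$ target observations. Its distance covariance excess risk is bounded in terms of the smoothness $\tilde\beta_t$ of this enhancement, in place of the smoothness $\tilde\beta_0\le\tilde\beta_t$ of the target representation. We ask how much of this gain carries over to sufficiency itself. We consider a binary response, uniform covariates, anisotropic Hölder classes, a known source representation and a scalar enhancement with a Lipschitz link. For a squared sufficiency loss that accounts for rounding, we attain the rate $n^{-2\bar\beta/(2\bar\beta+1)}$, where $\bar\beta$ is the harmonic mean of $\tilde\beta_0$ and $\tilde\beta_t$. No estimator improves this rate for the least favourable source, provided that the target class has smoothness one in some coordinate and the enhancement is at least as smooth in every coordinate. In that case transfer less than doubles the effective smoothness. Under explicit conditions, we also find the minimax rate for jointly Lipschitz links, and the dependence of the risk on the number of values the estimator may take.

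## 1 Introduction

A common way to transfer knowledge is to learn a representation on large source datasets and reuse it on a small target dataset (Maurer et al., 2016; Jiao et al., 2024). Such a representation may omit information that the target needs. Ge, Zhou and Huang (2025) therefore freeze a source representation $R_c$ and learn an independent enhancement $R_t$, with the aim that $[R_c,R_t]$ be sufficient for the target.

Their Theorem 1 bounds the excess risk of this method, TESR, by a source term and a target term. Up to logarithms, the target term has order $n^{-\tilde\beta_t/(2\tilde\beta_t+1)}$, where $\tilde\beta_t$ is the average smoothness of $R_t$. It involves neither the dimension $r_c$ of $R_c$ nor the smoothness $\tilde\beta_0$ of the target's own sufficient representation $R_0$. This suggests that a very smooth enhancement can be learned at a nearly parametric rate, however complex the target task is.

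That bound concerns a dependence-based training objective, a type of criterion also used by Huang et al. (2024) and Chen et al. (2024). Optimizing such an objective need not give sufficiency: Liu and Ruan (2024) show that maximizing kernel dependence can discard relevant variables. Minimax results for composite functions (Juditsky et al., 2009; Schmidt-Hieber, 2020) and for transfer from pretrained models (Chai et al., 2026; Kwon and Ham, 2026) do not settle the matter either. They concern prediction, which requires learning the link from representation to response. An enhancement can be sufficient while that link remains unknown.

In this paper, we prove matching upper and lower bounds for learning a sufficient scalar enhancement. We assume a binary response, uniform covariates, Hölder smoothness, a known $R_c$, and a link that is Lipschitz in the enhancement. The loss is defined in Section 2. For $\tilde\beta_0\le\tilde\beta_t$, the attainable rate is governed by
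$$
\bar\beta=\frac{2\tilde\beta_0\tilde\beta_t}{\tilde\beta_0+\tilde\beta_t}<2\tilde\beta_0 .
$$
The matching lower bound holds when the class of $R_0$ has smoothness one in some coordinate and that of $R_t$ is at least as smooth in each coordinate. Every pair with $\tilde\beta_0<1$ and $\tilde\beta_t\ge\tilde\beta_0$ arises in this way. For these classes, no change of objective or architecture turns the target term of TESR into a guarantee in this loss when $\tilde\beta_t>\tilde\beta_0$. A polynomial gain over target-only regression nevertheless remains.

The closest earlier result we know is that of Comminges and Dalalyan (2012) on nonparametric variable selection. Their thresholds have the form $(\sqrt{LM}+M)/n$, where $L$ counts Fourier coefficients and $M$ is the logarithm of the number of candidate subsets. The square root goes back to quadratic functional estimation and testing (Bickel and Ritov, 1988; Ingster and Suslina, 2003). It also appears in bipartite block models (Florescu and Perkins, 2016; Ndaoud et al., 2022), from which we borrow a prior built from products of signs. Two features of our problem need further arguments. The candidates form an infinite-dimensional class of nonlinear maps, each exactly independent of $R_c$. Moreover, a successful estimator need not identify $R_t$, because any refinement of a sufficient representation is sufficient.

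Section 2 defines the losses and Section 3 describes the estimator. Section 4 states the bounds, Section 5 gives examples and Section 6 discusses what remains open. All proofs are in the Appendix.

## 2 Framework

### 2.1 Sufficient representation

The target dataset $\mathcal D$ consists of $n$ independent copies of $(X,Y)\in[0,1]^d\times\{-1,1\}$. The function $R_0(x)=\mathbb E[Y\mid X=x]$ is a minimal sufficient representation. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P_X)$.

The source representation $R_c$ is given to the learner exactly, so our lower bounds are not caused by a shortage of source data. For an enhancement $R$, put
$$
\mathcal E(R)=\mathbb E\big\{R_0(X)-\mathbb E[Y\mid R_c(X),R(X)]\big\}^2 .
$$
This is the excess squared error of the best predictor based on $[R_c,R]$. It vanishes exactly when $Y$ and $X$ are conditionally independent given $[R_c(X),R(X)]$, which is the sufficiency requirement of Ge et al. (2025).

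### 2.2 Measuring the sufficiency of an enhancement

The loss $\mathcal E$ alone does not define a statistical problem, since a Borel injection of $[0,1]^d$ into $[0,1]$ has zero loss and uses no data. We exclude such encodings in two ways.

The first is to allow $R$ only $K$ values, with no other restriction. Without $R_c$, and for a known distribution, this is the quantization problem studied by Lee et al. (2015).

The second is to require that sufficiency survive rounding. Divide $[0,1]$ into $K$ equal intervals, and let $[z]_K$ be the midpoint of the one containing $z$. Fix any $\Lambda\ge1$. For $R$ with values in $[0,1]$, define
$$
\Delta(R)=\sup_{K\in\{1,2,4,\dots\}}\big\{\mathcal E([R]_K)-2\Lambda^2K^{-2}\big\}.
$$
For every link $g$ that is $\Lambda$-Lipschitz in its last argument,
$$
\mathcal E(R)\ \le\ \Delta(R)\ \le\ 2\,\|R_0-g(R_c,R)\|^2 . \tag{1}
$$
The first inequality follows from $\mathcal E([R]_K)\ge\mathcal E(R)$ on letting $K\to\infty$. The second follows by predicting with $g(R_c,[R]_K)$. Thus an upper bound on $\Delta$ guarantees approximate sufficiency. A lower bound on $\Delta$ applies to every $\Lambda$-Lipschitz predictor built on the representation, even one chosen with knowledge of the true distribution.

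## 3 Estimation method

### 3.1 Preliminaries

Split the sample into halves of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Let $\Pi$ be the orthogonal projection onto a finite-dimensional space of bounded functions with orthonormal basis $\{\phi_\nu\}$. The first half gives the pilot estimator
$$
\widetilde R_0=\sum_\nu\Big\{\frac1{n_1}\sum_{i\le n_1}Y_i\phi_\nu(X_i)\Big\}\phi_\nu .
$$
The pilot will be undersmoothed and need not be consistent.

Take $t$ disjoint blocks of size $\lfloor n_2/t\rfloor$ from the second half. For a function $g$, let $\operatorname{mom}(g)$ be a median of the block averages of $Y_ig(X_i)$.

### 3.2 Estimating the enhancement with target data

Let $\mathcal A_1,\dots,\mathcal A_N$ be the $\sigma$-fields generated by $N$ candidate representations. Let $G$ be a set belonging to all of them; except in Theorem 3(a), $G$ is the whole cube. The maps $P_jg=1_G\,\mathbb E[g\mid\mathcal A_j]$ are orthogonal projections, and they are known when $P_X$ is known. We give candidate $j$ the score
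$$
\Gamma_j=\max_{k\le N}\Big\{\operatorname{mom}\big(P_k\widetilde R_0-P_j\widetilde R_0\big)-\lambda\|P_k\widetilde R_0\|^2+\lambda\|P_j\widetilde R_0\|^2\Big\}. \tag{2}
$$
This is a median-of-means comparison in the manner of Lecué and Lerasle (2020). With $\lambda=1/2$ it would be ordinary validation of the predictors $P_j\widetilde R_0$, and would charge each candidate the full variance of its fitted link. A small $\lambda$ reduces that charge, at the cost of a larger selection error.

**Algorithm 1.**

- *Input:* the target data, $R_c$, a finite set $\mathcal N$ of enhancements, a power of two $m$, and $\Pi,\lambda,t$.
- *Step I:* compute $\widetilde R_0$.
- *Step II:* compute the scores $\Gamma_{R,K}$ of the candidates $\sigma(R_c,[R]_K)$, for $R\in\mathcal N$ and $K\in\{1,2,4,\dots,m\}$.
- *Output:* an element $\widehat R$ of $\mathcal N$ minimizing $\max_K\{\Gamma_{R,K}-K^{-2}\}$.

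## 4 Theoretical Guarantees

For $\boldsymbol\beta\in(0,\infty)^d$, let $\mathcal H(\boldsymbol\beta)$ be the anisotropic Hölder ball of radius $B$ defined in Appendix A. It lies in a ball of the anisotropic Besov space $B^{\boldsymbol\beta}_{\infty,\infty}$ (Suzuki and Nitanda, 2021), and its average smoothness is $\tilde\beta=(\sum_j1/\beta_j)^{-1}$. We write $D_0=1/\tilde\beta_0$ and $D_t=1/\tilde\beta_t$, so that $1/\bar\beta=(D_0+D_t)/2$.

**Assumption 1.** $X$ is uniform on $[0,1]^d$ with $d\ge2$, and $R_c$ is a known Borel map into a Euclidean space.

**Assumption 2 (Independent enhancement).** $R_0=h(R_c,R_t)$, where $R_t\in\mathcal H(\boldsymbol\beta_t)$ and $h$ is Borel and 1-Lipschitz in its last argument. The variable $R_t(X)$ is uniform on $[0,1]$ and independent of $R_c(X)$.

Ge et al. (2025) normalize $R_t(X)$ to be Gaussian. We use the uniform scale because a continuous function on a cube is bounded. The change of scale affects neither sufficiency nor independence.

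**Assumption 3 (Complexity of the target).** One of the following holds.

- (a) $R_0\in\mathcal H(\boldsymbol\beta_0)$.
- (b) $R_c$ takes values in $[0,1]^{r_c}$, and $h$ is 1-Lipschitz in each of its $r_c+1$ variables.

Case (a) corresponds to the smoothness condition that Ge et al. (2025) place on $R_0$. Case (b) describes a well-behaved link. The next assumption is needed only for lower bounds.

**Assumption 4.** In case (a), $\beta_{0,1}=1$ and $\beta_{0,j}\le\beta_{t,j}$ for all $j$. In case (b), $\beta_{t,1}\ge1$ and $1\le r_c\le d-2$. In both cases, $B$ exceeds a constant depending on $d$ and the smoothness vectors.

In each case, define
$$
\mathfrak M(n)=\sup_{R_c}\inf_{\widehat R}\sup_{R_0}\mathbb E\,\Delta(\widehat R),\qquad
\mathfrak M(n,K)=\sup_{R_c}\inf_{\widehat R\ K\text{-valued}}\sup_{R_0}\mathbb E\,\mathcal E(\widehat R),
$$
where the suprema are subject to Assumptions 1–3. The estimators need not be smooth or independent of $R_c$. Unless stated otherwise, constants depend only on $d$, the smoothness vectors, $B$, $\Lambda$ and, in case (b), $r_c$.

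The upper bounds rest on the following property of the scores.

**Lemma 4.1 (Accuracy of the scores).** Let Assumption 1 hold. Suppose that $0<\lambda\le1/8$, $m\ge1$, $t=\lceil16\log(2Nm)\rceil\le n/4$, and $\|\Pi g\|_\infty\le C_0\|g\|_\infty$ for all bounded $g$. Put
$$
W_j=\|1_GR_0-P_jR_0\|^2+\lambda\|P_j(\widetilde R_0-R_0)\|^2,\qquad
\rho=C\Big(\|\Pi R_0-R_0\|^2+\frac t{\lambda n}\Big),
$$
for a suitable $C$ depending only on $C_0$. With probability at least $1-m^{-2}$,
$$
\tfrac12W_j-\tfrac32\min_kW_k-\rho\ \le\ \Gamma_j\ \le\ \tfrac32W_j+\rho\qquad\text{for all }j .
$$

Our main result is the following.

**Theorem 1 (Harmonic-mean rate).** In case (a), with $\tilde\beta_0\le\tilde\beta_t$,
$$
\mathfrak M(n)\le C\,n^{-2\bar\beta/(2\bar\beta+1)} .
$$
The bound is attained by Algorithm 1, whose output belongs to $\mathcal H(\boldsymbol\beta_t)$, is uniformly distributed and is independent of $R_c$. Under Assumption 4,
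$$
\mathfrak M(n)\ge c\,n^{-2\bar\beta/(2\bar\beta+1)} .
$$

**Remark 1.** The lower bound uses one source for all $n$, namely $R_c(x)=(x_2,\dots,x_{d-1},\{qx_d\})$. Here $\{\cdot\}$ is the fractional part, and the integer $q$ depends only on $d$ and $\Lambda$. The losses depend on $R_c$ only through its $\sigma$-field. We may therefore transform it to be Gaussian, or replace its last coordinate by the analytic pair $(\cos2\pi qx_d,\sin2\pi qx_d)$.

We now compare Theorem 1 with regression on the target data alone, whose root mean squared error has order $n^{-\tilde\beta_0/(2\tilde\beta_0+1)}$. Under Assumption 4,
$$
\frac{\mathfrak M(n)^{1/2}}{n^{-\tilde\beta_0/(2\tilde\beta_0+1)}}\asymp n^{\frac{\tilde\beta_0-\bar\beta}{(2\tilde\beta_0+1)(2\bar\beta+1)}} .
$$
This is the power of $n$ in the excess risk comparison of Ge et al. (2025), with $\tilde\beta_t$ replaced by $\bar\beta$. Their criterion for a gain, $\tilde\beta_t>\tilde\beta_0$, thus carries over to sufficiency, but the gain is smaller. As $\tilde\beta_t\to\infty$, the exponent $\bar\beta/(2\bar\beta+1)$ tends to $2\tilde\beta_0/(4\tilde\beta_0+1)$, the exponent of nonparametric testing, and not to $1/2$. This does not contradict their Theorem 1, which uses a different loss.

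With a Lipschitz link, the dimension of the source enters the exponent.

**Theorem 2 (Lipschitz links).** In case (b),
$$
\mathfrak M(n)\le C\big\{n^{-4/(5+r_c+D_t)}+n^{-2/(2+D_t)}\big\}.
$$
Under Assumption 4, a lower bound of the same order holds already for $R_c(x)=(x_2,\dots,x_{r_c+1})$. In that case $\mathfrak M(n)^{1/2}\asymp n^{-\tilde\beta_t/(2\tilde\beta_t+1)}$ if and only if $r_c+1\le1/\tilde\beta_t$.

The last result uses the plain loss $\mathcal E$, and so does not involve $\Lambda$. It also shows what is gained by giving the estimator more capacity.

**Theorem 3 (Enhancements with $K$ values).**

(a) In case (a), suppose that $\beta_{0,j}\le1$ for all $j$. Put $D^\circ=\sum_{j\ge2}1/\beta_{t,j}$ and
$$
\varepsilon=\max\big\{K^{-1},\ (n^2K)^{-1/(5+D_0+D_t)},\ n^{-1/(2+D_t)}\big\}.
$$

(b) In case (b), put $D^\circ=\sum_{j\ge r_c+2}1/\beta_{t,j}$ and
$$
\varepsilon=\max\big\{K^{-1},\ n^{-2/(5+r_c+D_t)},\ n^{-1/(2+D_t)}\big\}.
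$$

In both cases, $\mathfrak M(n,K)\le C\varepsilon^2$ for all $n,K\ge1$. If Assumption 4 holds and $K\le\varepsilon^{-1-D^\circ}$, then $\mathfrak M(n,K)\ge c\varepsilon^2$.

**Remark 2.** The first term in $\varepsilon$ is the quantization error, and the third is the target rate of TESR. The middle term is the cost of recognizing a good enhancement without knowing the link. The estimator used for part (a) need not be independent of $R_c$.

## 5 Examples

### 5.1 Example 1: A smooth enhancement for a Lipschitz target

Let $d=20$, $\beta_{0,j}=1$ and $\beta_{t,j}=10$, so that $D_0=20$ and $D_t=2$. Target-only regression reaches squared error $\varepsilon^2$ with $n\asymp\varepsilon^{-22}$. The TESR rate corresponds to $n\asymp\varepsilon^{-4}$, or to $n\asymp\varepsilon^{-8}$ if it is read as a bound on a squared error. By Theorem 1, the worst-case sample size for $\mathbb E\Delta\le\varepsilon^2$ is $n\asymp\varepsilon^{-13}$.

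### 5.2 Example 2: Wider enhancements

An estimator with $w$ coordinates, each recorded to precision $\varepsilon$, takes $K\asymp\varepsilon^{-w}$ values. Under the conditions of Theorem 3(a) and Assumption 4, and for $1\le w<1+D^\circ$, the minimax risk has order $\varepsilon^2$ at
$$
n\asymp\varepsilon^{-2-\max\{D_t,\ (D_0+D_t+1-w)/2\}} .
$$
In this range each extra coordinate lowers the exponent by $1/2$, until the TESR exponent $2+D_t$ is reached. A wider enhancement thus makes sufficiency easier to achieve, although the true enhancement is scalar.

## 6 Conclusion and Discussion

A known source representation shrinks the class that must be searched on the target. It does not remove the cost of checking a candidate against an unknown link. Under the conditions of Theorem 1, the required sample size is the geometric mean of the regression sample sizes for the classes of $R_t$ and $R_0$.

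Several questions remain. Our lower bound in case (a) needs a coordinate of smoothness one, and we do not know the exact rate for other smoothness vectors, or for $K$ beyond the range of Theorem 3. By (1), the lower bounds on $\Delta$ extend to the error of the best $\Lambda$-Lipschitz link, but we prove no matching upper bound for that larger loss. Finally, Algorithm 1 uses the covariate distribution and the smoothness indices, and it searches an exponentially large set. We do not know whether an efficient or adaptive procedure attains the same rates.

# Appendix

## A Additional technical details

### A.1 Anisotropic Hölder function class

A continuous function $g$ on $[0,1]^d$ belongs to $\mathcal H(\boldsymbol\beta)$ if $|g|\le B$ and the following holds for each $j$. On every segment of length $\ell$ parallel to the $j$th axis, $g$ is uniformly within $B\ell^{\beta_j}$ of a polynomial of degree less than $\beta_j$. We use three standard facts, in which $D=1/\tilde\beta$ and $m\ge1$.

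**(F1) Approximation.** Cut the $j$th axis into $\lceil m^{1/\beta_j}\rceil$ equal intervals. The piecewise polynomials on this grid of degree less than $\beta_j$ in $x_j$ form a space of dimension at most $Cm^D$. It approximates every $g\in\mathcal H(\boldsymbol\beta)$ uniformly within $C/m$.

Indeed, on each box, Lagrange interpolation in one variable is bounded in the supremum norm and has error at most $C/m$. Composing the $d$ interpolations and telescoping proves the claim. By scaling, the orthogonal projection onto this space is bounded on $L^\infty$ uniformly in $m$.

**(F2) Entropy.** Every subset of $\mathcal H(\boldsymbol\beta)$ contains a $1/m$-net, in the supremum norm, of log-cardinality at most $Cm^D$.

To see this, fix a large constant $A$ and take a subset of diameter at most $A2^{-l}$. Its interpolants from (F1) at level $2^{l+1}$ form a set of diameter $O(2^{-l})$ in dimension $O(2^{lD})$. By a volume bound, the subset splits into $\exp(C2^{lD})$ parts of diameter at most $A2^{-l-1}$. Now sum the logarithms over $l$.

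**(F3) Membership.** Suppose that $g$ is smooth and $\|\partial_j^\nu g\|_\infty\le C_\nu m^{\nu/\beta_j-1}$ for all $j$ and all $\nu\ge0$. Then $g\in\mathcal H(\boldsymbol\beta)$ for a radius independent of $m$.

On a segment of length $\ell$, the better of zero and the Taylor polynomial has error at most $Cm^{-1}\min\{1,(\ell m^{1/\beta_j})^{\lceil\beta_j\rceil}\}\le C\ell^{\beta_j}$.

### A.2 Information inequalities

Write $\mathrm I$ for mutual information. We use two standard properties. First, $\mathrm I(\theta;Z)\le\mathbb E\,\mathrm{KL}(P_{Z\mid\theta}\|Q)$ for every fixed law $Q$. Second, if the blocks $\theta_i$ of $\theta$ are independent, then $\sum_i\mathrm I(\theta_i;Z)\le\mathrm I(\theta;Z)$. The next lemma applies the method of Russo and Zou (2016) to quadratic forms.

**Lemma A.1.** Let $\tau$ be uniform on $\{-1,1\}^p$. Let $A$ be a symmetric matrix with spectrum in $[0,1]$ that is a function of a random element $Z$. Then
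$$
\mathbb E\,\tau^\top A\tau\le2\,\mathbb E\operatorname{tr}A+4\,\mathrm I(\tau;Z).
$$

*Proof.* For fixed $A$ and an independent standard Gaussian vector $\gamma$,
$$
\mathbb E\,e^{\tau^\top A\tau/4}=\mathbb E\,e^{\gamma^\top A^{1/2}\tau/\sqrt2}\le\mathbb E\,e^{\gamma^\top A\gamma/4}=\det(\mathrm{Id}-A/2)^{-1/2}\le e^{\operatorname{tr}A/2}.
$$
Thus $F=\tau^\top A\tau/4-\operatorname{tr}A/2$ satisfies $\mathbb Ee^F\le1$ under the product of the laws of $\tau$ and $Z$. The Donsker–Varadhan inequality gives $\mathbb EF\le\mathrm I(\tau;Z)$ under their joint law. ∎

## B Additional theoretical results and proofs

### B.1 Proof of Lemma 4.1

Put $\zeta=\widetilde R_0-R_0$ and $e_j=1_GR_0-P_jR_0$, and let
$$
J_j=\langle R_0,P_j\widetilde R_0\rangle-\lambda\|P_j\widetilde R_0\|^2 .
$$
Since $P_j$ is an orthogonal projection with $P_j(1_GR_0)=P_jR_0$,
$$
\begin{aligned}
\langle R_0,P_j\widetilde R_0\rangle&=\langle1_GR_0,\widetilde R_0\rangle-\|e_j\|^2-\langle e_j,\zeta\rangle,\\
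\|P_j\widetilde R_0\|^2&=\|1_GR_0\|^2+2\langle1_GR_0,\zeta\rangle-\|e_j\|^2-2\langle e_j,\zeta\rangle+\|P_j\zeta\|^2 .
\end{aligned}
$$
Hence, for a random variable $J$ that does not depend on $j$,
$$
J_j=J-W_j+\lambda\|e_j\|^2-(1-2\lambda)\langle e_j,\zeta\rangle. \tag{B.1}
$$

*The first half of the sample.* The term $\langle e_j,\zeta\rangle$ equals $\langle e_j,\Pi R_0-R_0\rangle$ plus a centred average of the variables $Y_i\,\Pi e_j(X_i)$. These are bounded by $2C_0$ and have second moment at most $\|e_j\|^2$. By Bernstein's inequality, outside an event of probability $2Ne^{-t}$, for all $j$,
$$
|\langle e_j,\zeta\rangle|\le\|e_j\|\big(\|\Pi R_0-R_0\|+C\sqrt{t/n}\big)+Ct/n\le\tfrac18\|e_j\|^2+\rho/3 .
$$
Since $\lambda\le1/8$, (B.1) gives $|J_j-J+W_j|\le W_j/4+\rho/3$.

*The second half.* Condition on the first half, and put
$$
g=P_k\widetilde R_0-P_j\widetilde R_0=e_j-e_k+P_k\zeta-P_j\zeta .
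$$
By Chebyshev's inequality, each block average is within $C\|g\|\sqrt{t/n}$ of $\langle R_0,g\rangle$ with probability at least $3/4$. By Hoeffding's inequality, the median has the same property with probability at least $1-e^{-t/8}$. Moreover,
$$
C\|g\|\sqrt{t/n}\le C\big(\|e_j\|+\|e_k\|+\|P_j\zeta\|+\|P_k\zeta\|\big)\sqrt{t/n}\le\tfrac14(W_j+W_k)+\rho/3 .
$$

The total failure probability is at most $2Ne^{-t}+N^2e^{-t/8}\le m^{-2}$. Outside this event, the expression in braces in (2) is within $(W_j+W_k)/2+\rho$ of $W_j-W_k$ for all $j,k$. Taking the maximum over $k$ proves the lemma. ∎

### B.2 Upper bounds

Let $m$ be a power of two with $m^{2+D_t}\le n$. Consider the functions in $\mathcal H(\boldsymbol\beta_t)$ that are uniformly distributed and independent of $R_c$. Let $\mathcal N$ be a $1/m$-net of this set as in (F2), and let $R_*\in\mathcal N$ be within $1/m$ of $R_t$.

In every application below, $N\le|\mathcal N|(1+\log_2m)$, so $t\le Cm^{D_t}\le Cn/m^2$. Both losses are at most one, so the theorems are trivial when the claimed bound exceeds a fixed constant. We may therefore assume that $m$ is large enough for $t\le n/4$. The exceptional event in Lemma 4.1 adds at most $m^{-2}$ to the risk.

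In case (a), let $\Pi$ project onto the space in (F1) for $\boldsymbol\beta_0$. In case (b), replace $R_c$ in the candidates by its coordinatewise rounding $[R_c]_m$. Then let $\Pi$ be conditional expectation given the finite $\sigma$-field generated by all the candidates. In both cases $\Pi$ is bounded on $L^\infty$ and $\|\Pi R_0-R_0\|\le C/m$. In case (b), this follows by comparing $R_0$ with $h([R_c]_m,[R_*]_m)$.

For any fixed orthogonal projection $P$, orthonormality of the $\phi_\nu$ gives
$$
\mathbb E\|P(\widetilde R_0-\Pi R_0)\|^2\le n_1^{-1}\sum_\nu\|P\phi_\nu\|^2 .
$$
Suppose that the sum is at most $CT$, and choose $\lambda=\frac18\min\{1,(m^{D_t}/T)^{1/2}\}$. Then
$$
\lambda\,\mathbb E\|P\zeta\|^2+\rho\le C\Big\{m^{-2}+\frac{m^{D_t}+(m^{D_t}T)^{1/2}}n\Big\}. \tag{B.2}
$$

#### B.2.1 Theorems 1 and 2

Put $H=D_0$ in case (a) and $H=r_c+1$ in case (b). Both theorems assert the rate $\delta^2$, where
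$$
\delta=\max\big\{n^{-2/(4+H+D_t)},\ n^{-1/(2+D_t)}\big\}. \tag{B.3}
$$
Let $m$ be the largest power of two not exceeding $1/\delta$, and let $P=P_{R_*,m}$. The sum $\sum_\nu\|P\phi_\nu\|^2$ is at most the smaller of the ranks of $\Pi$ and $P$. So we may take $T=m^H$, and the right side of (B.2) is at most $C\delta^2$.

The function $h(R_c,[R_*]_K)$, with $R_c$ rounded in case (b), is within $1/(2K)+C/m$ of $R_0$. The candidate $\sigma$-fields increase with $K$. Consequently,
$$
W_{R_*,K}\le\tfrac12K^{-2}+V,\qquad V=Cm^{-2}+\lambda\|P\zeta\|^2,
$$
and in particular $\min_kW_k\le2V$. On the event of Lemma 4.1,
$$
\max_K\{\Gamma_{\widehat R,K}-K^{-2}\}\le\max_K\{\Gamma_{R_*,K}-K^{-2}\}\le\tfrac32V+\rho .
$$
The lower inequality of that lemma now gives, for every power of two $K\le m$,
$$
\mathcal E([\widehat R]_K)\le W_{\widehat R,K}\le2K^{-2}+9V+4\rho .
$$
For $K>m$ we have $\mathcal E([\widehat R]_K)\le\mathcal E([\widehat R]_m)$. Since $\Lambda\ge1$, it follows that $\Delta(\widehat R)\le2m^{-2}+9V+4\rho$. Taking expectations and using (B.2) completes the proof. ∎

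#### B.2.2 Theorem 3

Let $m$ be the largest power of two not exceeding $1/(2\varepsilon)$, so that $m\le K/2$. We use one candidate $S_R$ for each $R\in\mathcal N$ and select one with the smallest score. By Lemma 4.1, the selected candidate has $W\le6W_{R_*}+4\rho$.

In case (b), take $S_R=[R]_m$ and $T=m^{r_c+1}$. The result follows from (B.2).

In case (a), we use the additional values to reduce $T$. Since $\beta_{0,j}\le1$, the space in (F1) consists of histograms on $L_0\le Cm^{D_0}$ equal boxes. On each box $R_0$ oscillates by at most $C/m$.

Call a box $Q$ *heavy at $u$* if $\mathbb P(X\in Q\mid R_c=u)>2/K$. For each $u$, fewer than $K/2$ boxes are heavy. Let $G$ be the set of $x$ whose box is not heavy at $R_c(x)$. On $G$, put $S_R=[R]_m$. Off $G$, let $S_R(x)$ be the rank of the box of $x$, in a fixed ordering, among the boxes heavy at $R_c(x)$.

Then $S_R$ takes at most $K$ values. The $\sigma$-field $\mathcal A_R=\sigma(R_c,S_R)$ contains $G$ and determines the box off $G$. Hence
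$$
\mathcal E(S_R)\le W_R+Cm^{-2},\qquad\|1_GR_0-P_{R_*}R_0\|\le2/m .
$$
Let $\pi(s\mid u)=\mathbb P(S_R=s\mid R_c=u)$. On $G\cap Q$ we have $\mathbb P(X\in Q\mid\mathcal A_R)\le2/\{K\pi(S_R\mid R_c)\}$. Since $S_R$ takes at most $m$ values on $G$,
$$
\sum_\nu\|P_R\phi_\nu\|^2=L_0\sum_Q\mathbb E\big[1_{G\cap Q}\,\mathbb P(X\in Q\mid\mathcal A_R)\big]\le\frac{2L_0}K\,\mathbb E\frac{1_G}{\pi(S_R\mid R_c)}\le\frac{2L_0m}K .
$$
We may thus take $T=m^{1+D_0}/K$ in (B.2), whose right side is then at most $C\varepsilon^2$. ∎

### B.3 Lower bounds

We place $M$ independent signs in the enhancement and $L$ independent signs in the link. With the link signs unknown, the data carry information about the enhancement only through observations that share a link sign. A rank argument then turns a lack of information into a loss of sufficiency.

Let Assumption 4 hold. Let $m$ be a power of two, and let $k_j$ be the largest power of two not exceeding $m^{1/\beta_{t,j}}/8$. We take $m$ large enough that every $k_j\ge2$. Note that $k_1\le m/8$.

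Choose powers of two $q_2,\dots,q_d$ with $1\le q_j\le k_j$ and $q=\prod_jq_j\ge2$. Put $U(x)=(\{q_jx_j\})_{j=2}^d$.

- In case (a), let $\mathcal J=\{2,\dots,d\}$, and let $l_j$ be the largest power of two not exceeding $m^{1/\beta_{0,j}}$. Then $l_j\ge k_j$.
- In case (b), let $\mathcal J=\{2,\dots,r_c+1\}$. For $j\in\mathcal J$, take $l_j=m$ and require $q_j=1$.

Set
$$
R_c=(U_j)_{j\in\mathcal J},\qquad M=\frac12\prod_{j=1}^dk_j,\qquad L=m\prod_{j\in\mathcal J}\frac{l_j}{q_j}.
$$
Thus $M\asymp m^{D_t}$, while $L\asymp m^{D_0}/q$ in case (a) and $L=m^{r_c+1}$ in case (b).

**Proposition B.1.** Let $\kappa=2^{-d-6}$, and suppose that
$$
K\le\kappa mq,\qquad n\le\kappa m^2\max\{M,\sqrt{ML}\}. \tag{B.4}
$$
Then, for this $R_c$, every $K$-valued estimator satisfies $\sup_{R_0}\mathbb E\,\mathcal E(\widehat R)\ge c_dm^{-2}$, where $c_d>0$ depends only on $d$.

The proof occupies the next three subsections.

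#### B.3.1 Construction

Fix a smooth $\psi:\mathbb R\to[0,1]$ with support in $(0,1)$, equal to one on $[1/8,7/8]$ and satisfying $|\psi'|\le10$. For a box $Q$, let $\psi_Q$ be the tensor product of copies of $\psi$ rescaled to $Q$. Put $\eta=1/(20m)$ and write $x=(x_1,y)$.

*The enhancement.* Choose $j_0$ with $q_{j_0}\ge2$. Consider the grid with $k_j$ intervals on the $j$th axis. Give independent uniform signs $\omega_Q$ to its $M$ boxes in the half $\{x_{j_0}<1/2\}$. Give the opposite signs to their translates by $1/2$ in direction $j_0$. Let $\varphi=\sum_Q\omega_Q\psi_Q$, and define $R_t(x_1,y)$ as the solution $z$ of
$$
z+\eta\,\varphi(z,y)=x_1 . \tag{B.5}
$$
Since $\eta|\partial_1\varphi|\le1/16$ and $\varphi$ vanishes at $z=0,1$, the left side is an increasing diffeomorphism of $[0,1]$ in $z$.

Given $U=u$, the coordinate $x_1$ is uniform, and $y$ is independently uniform on a set $O_u$ of $q$ points. This set is invariant under translation by $1/2$ modulo one in direction $j_0$. Hence
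$$
\mathbb P(R_t\le z\mid U=u)=z+\frac\eta q\sum_{y\in O_u}\varphi(z,y)=z .
$$
So $(U,R_t)$ is exactly uniform on $[0,1]^d$. In particular, $R_t$ is independent of $R_c$.

*The link.* Consider the grid with $l_j/q_j$ intervals on the axis of $u_j$, for $j\in\mathcal J$, and index its $L/m$ boxes by $b$. Take $L$ further independent uniform signs $\xi_{b,s}$, and put
$$
h_\xi(u,z)=\frac\eta3\sin(10\pi mz)\sum_b\sum_{s=0}^{m-1}\xi_{b,s}\,\psi_b(u)\,\psi(mz-s),\qquad f=h_\xi(U,R_t).
$$
The link depends on $u$ only through $(u_j)_{j\in\mathcal J}$. It satisfies $|\partial_zh_\xi|\le(1+\pi)/6<1$. In case (b) it also satisfies $|\partial_{u_j}h_\xi|\le1/6$.

*The regression function.* If $L\ge M$, we take $R_0=f$. If $L<M$, we take $R_0=R_t/2$; the signs $\xi$ are then independent of the data.

*Smoothness.* In the variables $k_1z$ and $k_jx_j$, equation (B.5), multiplied by $k_1$, has uniformly bounded derivatives of each positive order. Its derivative in $k_1z$ is at least $15/16$. By the implicit function theorem, $R_t=x_1-\eta v(x)$, where $v(x)=\varphi(R_t(x),y)$ satisfies $\|\partial_j^\nu v\|_\infty\le C_\nu k_j^\nu$. By (F3), for large enough $B$, we have $R_t\in\mathcal H(\boldsymbol\beta_t)$ and, in case (a), $R_t/2\in\mathcal H(\boldsymbol\beta_0)$.

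In case (a), we can also write $f=\eta F(l_2x_2,\dots,l_dx_d,mx_1-v/20)$. Here $F$ has uniformly bounded derivatives of each order, because the bumps vanish near the jumps of $U$. Using $\beta_{0,1}=1$, $k_1\le m$ and $k_j\le l_j$, the chain rule gives $\|\partial_j^\nu f\|_\infty\le C_\nu m^{\nu/\beta_{0,j}-1}$. So $f\in\mathcal H(\boldsymbol\beta_0)$ as well, and Assumptions 1–3 hold for all choices of signs.

#### B.3.2 Analysis of the information in the sample

We claim that
$$
\mathrm I(\omega;\mathcal D)\le\kappa M,\qquad\mathrm I(\xi;\mathcal D,\omega)\le\kappa L . \tag{B.6}
$$
The Kullback–Leibler divergence between signs with means $a$ and $a'$ is at most $(a-a')^2/(1-a'^2)$.

Suppose first that $L<M$. The second quantity in (B.6) is then zero. Comparison with the regression function $x_1/2$ bounds the first by $n\eta^2\le\kappa M$.

Now suppose that $L\ge M$, so that $n\eta^2\le\kappa\sqrt{ML}$. Let $\mathbb P_0$ be the law under which the responses are fair signs independent of the covariates. Comparison with $\mathbb P_0$ gives
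$$
\mathrm I(\xi;\mathcal D,\omega)=\mathrm I(\xi;\mathcal D\mid\omega)\le n\eta^2\le\kappa L .
$$

For the other bound, condition on $\omega$ and $X_1,\dots,X_n$. Let $a_i=(b,s)$ be the cell containing $(R_c(X_i),R_t(X_i))$. Then $f(X_i)=\xi_{a_i}g_i$, where $|g_i|\le\eta$ and $g_i$ does not depend on $\xi$. The likelihood ratio of the responses with respect to $\mathbb P_0$ is $\mathbb E_\xi\prod_i(1+Y_i\xi_{a_i}g_i)$. Its second moment under $\mathbb P_0$ equals
$$
\prod_a\frac12\Big\{\prod_{i:a_i=a}(1+g_i^2)+\prod_{i:a_i=a}(1-g_i^2)\Big\}\le\prod_{i<i':\,a_i=a_{i'}}(1+\eta^4).
$$
The inequality holds because each factor on the left is a sum over subsets of even size, and each such subset can be split into pairs.

The divergence is at most the logarithm of this second moment. Since $(U,R_t)$ is uniform, two observations share a cell with probability $1/L$. Therefore
$$
\mathrm I(\omega;\mathcal D)\le n^2\eta^4/L\le\kappa^2M,
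$$
which proves (B.6).

#### B.3.3 Analysis of the loss

We first note that, for both choices of $R_0$,
$$
\mathcal E(\widehat R)\ge\tfrac14\,\mathbb E_X\operatorname{Var}(f\mid U,\widehat R). \tag{B.7}
$$
Conditioning on $U$ in place of $R_c$ can only reduce the loss, which settles the case $R_0=f$. If $R_0=R_t/2$, we use in addition that $\operatorname{Var}(f\mid U,\widehat R)\le\operatorname{Var}(R_t\mid U,\widehat R)$, as $h_\xi$ is 1-Lipschitz in $z$.

*Reduction to a vector of signs.* Call $u$ *good* if $\{u_jk_j/q_j\}\in[1/8,7/8]$ for all $j\ge2$ and $\{u_jl_j/q_j\}\in[1/8,7/8]$ for all $j\in\mathcal J$. The good $u$ have measure at least $2^{1-d}$.

Call $s$ *good* if $[s/m,(s+1)/m]$ lies in the middle three quarters of one of the $k_1$ grid intervals. There are exactly $3m/4$ good $s$. Put $A_s=[(s+\frac14)/m,(s+\frac34)/m]$.

Let $O_u^-$ consist of the $q/2$ points of $O_u$ in the half $\{x_{j_0}<1/2\}$. Let $Q(s,y)$ be the box containing $A_s\times\{y\}$, and let $b(u)$ be the link box containing $u$. Because $k_j\ge q_j$, the vector
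$$
\omega^{s,u}=(\omega_{Q(s,y)})_{y\in O_u^-}
$$
consists of $q/2$ distinct independent signs.

Fix a good $u$. For good $s$, $y\in O_u^-$ and $x_1\in A_s$, the solution of (B.5) is $z=x_1-\eta\,\omega_{Q(s,y)}$, and all the relevant bumps equal one there. Since $10\pi m\eta=\pi/2$,
$$
f(x_1,y)=-\frac\eta3\,\sigma_{s,y}\cos(10\pi mx_1),\qquad\sigma_{s,y}=\xi_{b(u),s}\,\omega_{Q(s,y)} .
$$

Under the law of $X$ given $U=u$, the $3mq/8$ functions $1_{A_s\times\{y\}}\cos(10\pi mx_1)$ are orthogonal, each with squared norm $1/(4mq)$. The functions of $\widehat R$ form a space of dimension at most $K$. Project both this space and $f$ onto the span of these orthogonal functions. Projection cannot increase distances, so
$$
\mathbb E_X\big[\operatorname{Var}(f\mid U,\widehat R)\,\big|\,U=u\big]\ge\frac{\eta^2}{36mq}\Big(\frac{3mq}8-\sigma^\top\mathsf P\sigma\Big). \tag{B.8}
$$
Here $\mathsf P$ is an orthogonal projection matrix of rank at most $K$, determined by $u$ and $\mathcal D$.

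*Two applications of Lemma A.1.* Write $\sigma=\mathsf T\tau$, where $\tau=(\xi_{b(u),s})_{s\text{ good}}$. The matrix $\mathsf T$ depends only on $\omega$ and $u$, and $\mathsf T^\top\mathsf T=(q/2)\,\mathrm{Id}$. Lemma A.1, with $A=(2/q)\mathsf T^\top\mathsf P\mathsf T$ and $Z=(\mathcal D,\omega)$, gives
$$
\mathbb E\,\sigma^\top\mathsf P\sigma\le2\,\mathbb E\operatorname{tr}(\mathsf T^\top\mathsf P\mathsf T)+2q\,\mathrm I(\xi_{b(u),\cdot};\mathcal D,\omega).
$$
The trace equals $\sum_{s\text{ good}}(\omega^{s,u})^\top\mathsf P_{ss}\,\omega^{s,u}$, where the $\mathsf P_{ss}$ are the diagonal blocks of $\mathsf P$. These blocks have spectra in $[0,1]$ and total trace at most $K$. Applying Lemma A.1 to each block, with $Z=\mathcal D$, yields
$$
\mathbb E\,\sigma^\top\mathsf P\sigma\le4K+8\sum_{s=0}^{m-1}\mathrm I(\omega^{s,u};\mathcal D)+2q\,\mathrm I(\xi_{b(u),\cdot};\mathcal D,\omega). \tag{B.9}
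$$

*Averaging over $u$.* The right side of (B.9) is nonnegative and is defined for almost every $u$, good or not. The vectors $\omega^{s,u}$ partition the $M$ signs into $2M/q$ groups, and a uniform pair $(s,u)$ selects a uniform group. Likewise, $b(u)$ is uniform on its $L/m$ values. By independence of the groups and (B.6),
$$
\int\sum_s\mathrm I(\omega^{s,u};\mathcal D)\,du\le\frac{\kappa mq}2,\qquad\int\mathrm I(\xi_{b(u),\cdot};\mathcal D,\omega)\,du\le\kappa m .
$$
With $K\le\kappa mq$, the integral of (B.9) over good $u$ is thus at most $10\kappa mq$. By (B.7) and (B.8), the risk averaged over the signs is at least
$$
\frac{\eta^2}{144}\Big(\frac38\,2^{1-d}-10\kappa\Big)\ge\frac{2^{-d-1}\eta^2}{144}=c_dm^{-2}.
$$
This proves Proposition B.1. ∎

#### B.3.4 Theorems 1 and 2

Fix a power of two $q\ge1/\kappa$ with $2\Lambda^2(\kappa q)^{-2}\le c_d/2$. Put $q_d=q$, and $q_j=1$ for the other $j$. This gives the sources stated in Remark 1 and Theorem 2.

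With $\delta$ as in (B.3), let $m$ be the power of two in $[A/\delta,2A/\delta)$, where $A$ is a large constant. Put $K=\kappa qm$, which is a power of two. We have
$$
n=\max\{\delta^{-2-D_t},\delta^{-2-(H+D_t)/2}\}\le CA^{-2}m^2\max\{M,\sqrt{ML}\}.
$$
For large $A$, therefore, (B.4) holds, all $k_j\ge2$, and $k_d\ge q$. Given any estimator $\widehat R$ with values in $[0,1]$, apply Proposition B.1 to $[\widehat R]_K$. This gives
$$
\sup_{R_0}\mathbb E\,\Delta(\widehat R)\ge c_dm^{-2}-2\Lambda^2K^{-2}\ge\tfrac12c_dm^{-2}\ge c\,\delta^2 .\qquad∎
$$

#### B.3.5 Theorem 3

Suppose first that $\varepsilon=1/K$. Take $R_c=(x_j)_{j\in\mathcal J}$, $R_t=x_1$ and $R_0=x_1/2$. Given $R_c$, the coordinate $x_1$ is uniform. On an event of conditional probability $p$, the integral of $(x_1-a)^2$ is therefore at least $p^3/12$ for every $a$. Summing over the $K$ values of $\widehat R$ and using convexity gives $\mathcal E(\widehat R)\ge1/(48K^2)$.

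Otherwise $K\varepsilon>1$. Take powers of two $m\in[A/\varepsilon,2A/\varepsilon)$ and $q\in[K\varepsilon,2K\varepsilon)$, where $A$ is a large constant. Then $q\ge2$ and $K/(mq)\le1/A$.

The restriction on $K$ gives $q\le2\varepsilon^{-D^\circ}\le2(m/A)^{D^\circ}$. For large $A$, we can thus factor $q=\prod_jq_j$ with $q_j\le k_j$, using only the coordinates that appear in $D^\circ$.

It remains to check the second condition in (B.4).

- If the third term defines $\varepsilon$, then $n=\varepsilon^{-2-D_t}\le CA^{-2}m^2M$.
- If the second term defines $\varepsilon$ in case (a), then $n^2=\varepsilon^{-4-D_0-D_t}/(K\varepsilon)\le CA^{-4}m^4ML$.
- If the second term defines $\varepsilon$ in case (b), then $n^2=\varepsilon^{-5-r_c-D_t}\le CA^{-4}m^4ML$.

So (B.4) holds for large $A$, and Proposition B.1 gives $\mathfrak M(n,K)\ge c_dm^{-2}\ge c\,\varepsilon^2$. ∎
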